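\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Gaussian influences at higher order]{Gaussian influences at second and higher order: the exact power of the logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note determines the power of the logarithm in the Kahn--Kalai--Linial theorem of fixed order $d\geq2$ for the Gaussian measure $\gamma_n$. Every smooth $f:\R^n\to[-1,1]$ has a partial derivative of order $d$, repeated indices being allowed, whose $L^1(\gamma_n)$ norm is at least
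\[
c_d\,W_d(f)\,\big(\log^2 n/n\big)^d(\log\log n)^{-4d}.
\]
Here $W_d(f)$ is the squared $L^2(\gamma_n)$ distance from $f$ to the polynomials of degree less than $d$. A Gaussian version of the tribes function shows that the dependence on $n$ is optimal up to the power of $\log\log n$. The Talagrand-type inequalities of Tanguy, Bouyrie and Han--Li give the order $(\sqrt{\log n}/n)^d$, which is therefore sharp only for $d=1$. The gain comes from the diagonal of the Hessian: if it is small, the function is almost invariant under the heat flow in chosen coordinates. Some open questions end the note.
\end{abstract}
\maketitle

\section{Introduction}

Kahn, Kalai and Linial \cite{KKL} proved that a balanced Boolean function of $n$ variables has a coordinate of influence at least $c\log n/n$. The tribes function of Ben-Or and Linial \cite{BL} shows that this is optimal. Tanguy \cite{Tan} began the study of such statements at second order, on the discrete cube and in Gauss space. We investigate how far the Gaussian statements can be improved.

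Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, let $\|\cdot\|_p$ be the norm of $L^p(\gamma_n)$, and put $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. A function is called \emph{smooth} if it is $C^\infty$ and bounded, together with each of its derivatives.

\begin{defn}
Let $f$ be smooth and $T=(i_1,\dots,i_d)\in[n]^d$. The \emph{influence} of $T$ is
\[
I_T(f)=\|\partial_Tf\|_1,\qquad \partial_T=\partial_{i_1}\cdots\partial_{i_d}.
\]
We also set
\[
W_d(f)=\Var_{\gamma_n}(f)-\sum_{m=1}^{d-1}\frac1{m!}\Big|\int\nabla^mf\,d\gamma_n\Big|^2 .
\]
\end{defn}

\begin{rem}
For $d=1$, this is the functional form of the geometric influence of Keller, Mossel and Sen \cite{KMS}. The quantity $W_d(f)$ is the remainder in the expansion of the variance used in \cite[Section 4]{Tan}. It is the squared $L^2(\gamma_n)$ distance from $f$ to the polynomials of degree less than $d$.
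\end{rem}

As far as we know, the best available dependence on $n$ is the following.

\begin{thm}[Han--Li {\cite[(18)]{HL}}]\label{thm.known}
For $d\geq1$ and every smooth $f:\R^n\to[-1,1]$,
\[
\max_{T\in[n]^d}I_T(f)\geq c_d\,W_d(f)\Big(\frac{\sqrt{\log n}}{n}\Big)^d .
\]
\end{thm}

The case $d=1$ goes back to \cite{KMS} and to Cordero-Erausquin and Ledoux \cite{CL}, and it is sharp. The case $d=2$ follows from a variant of Tanguy's inequality observed by Bouyrie \cite[Section 5.3]{Tan}. For $|f|\le1$ with second-order influences at most $1$, it reads
\begin{equation}\label{eq.bouyrie}
W_2(f)\leq C\sum_{i,j=1}^n\frac{I_{(i,j)}(f)}{1+\log(1/I_{(i,j)}(f))}.
\end{equation}
On the discrete cube the optimal order is $(\log n/n)^d$, by the work of Oleszkiewicz \cite{Ole} and Przyby\l owski \cite{Prz}. This is the $d$-th power of the first-order answer, so one might expect Theorem \ref{thm.known} to be sharp as well. Our main result shows that for $d\ge2$ the correct exponent of $\log n$ is $2d$ rather than $d/2$. It is even larger than on the cube.

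\begin{thm}\label{thm.main}
Let $d\geq2$.
\begin{enumerate}
\item[(i)] For $n\geq3$ and every smooth $f:\R^n\to[-1,1]$,
\[
\max_{T\in[n]^d}I_T(f)\geq \frac{c_d\,W_d(f)}{(\log\log n)^{4d}}\Big(\frac{\log^2n}{n}\Big)^d .
\]
\item[(ii)] For $0<v<1$ and $n\geq n_0(d,v)$, there is a smooth $f:\R^n\to[-1,1]$ with $W_d(f)\geq v$ and
\[
\max_{T\in[n]^m}I_T(f)\leq C_{d,v}\Big(\frac{\log^2n}{n}\Big)^m\qquad\text{for } 1\leq m\leq d .
\]
\end{enumerate}
\end{thm}

Part (i) follows from a dimension-free inequality, which also applies at first order.

\begin{thm}\label{thm.free}
For $d\geq1$ there are $c_d,\delta_d>0$ with the following property. If $0<\delta\leq\delta_d$ and a smooth $f:\R^n\to[-1,1]$ satisfies
\[
\max_iI_i(f)\leq\delta,\qquad\sum_{i=1}^nI_{(i,i)}(f)\leq\delta\,W_d(f),
\]
then
\[
\sum_{T\in[n]^d}I_T(f)\geq c_d\,W_d(f)\frac{(\log(1/\delta))^{2d}}{(\log\log(1/\delta))^{3d+2}} .
\]
\end{thm}

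The exponent $2d$ is again optimal, by Theorem \ref{thm.main}(ii) at order $\max(d,2)$ with $\delta=n^{-1/2}$. At second order we obtain a Gaussian counterpart of the alternative proved in \cite{Tan} for Boolean functions.

\begin{cor}\label{cor.alt}
Let $0<\varepsilon<1$ and $n\geq n_0(\varepsilon)$, and let $f:\R^n\to[-1,1]$ be smooth. Either $I_{(i,i)}(f)\geq W_2(f)\,n^{-1-\varepsilon}$ for some $i$, or
\[
I_{(i,j)}(f)\geq c_\varepsilon W_2(f)\frac{\log^4n}{n^2(\log\log n)^8}\qquad\text{for some }i\neq j.
\]
\end{cor}

\begin{rem}
The exponent $-1-\varepsilon$ cannot be replaced by $-1+\varepsilon$. Choose $b$ with $\gamma_1([b,\infty))=1/n$, and a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $f(x)=\prod_i\psi(b(x_i-b))$ takes each of the values $0$ and $1$ with probability bounded below. Moreover,
\[
I_i(f)\leq \frac{C\sqrt{\log n}}n,\qquad I_{(i,i)}(f)\leq \frac{C\log n}n,\qquad I_{(i,j)}(f)\leq \frac{C\log n}{n^2}\quad(i\neq j).
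\]
In particular $W_2(f)\geq c$ for large $n$. This example also shows that the power of the logarithm in \eqref{eq.bouyrie} is optimal. So Theorem \ref{thm.main} cannot be reached by raising that power.
\end{rem}

Here is an informal explanation of the exponent. Let $L=\log n$, and consider a function that detects a large value of $\lambda(x_1+\dots+x_k)$ with precision of order one. If the event has probability $e^{-L}$, this calls for $k\lambda^2\gtrsim L$. If the function is affine in each variable, it also depends on $\lambda^2\sum x_j^2$. At probability $e^{-L}$ this sum fluctuates by $\lambda^2\sqrt{kL}$, and boundedness requires the fluctuation to be $O(1)$. Hence $\lambda\lesssim1/L$, and the $\ell_1$ norm $k\lambda$ of the gradient is at least of order $L^2$.

Section \ref{sec.tools} gathers the tools. The lower bounds are proved in Section \ref{sec.lower} and the example is built in Section \ref{sec.example}. Section \ref{sec.comments} lists what remains open. Constants $c,C>0$ may change from line to line and never depend on $n$ or on the function.

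\section{Framework and tools}\label{sec.tools}

\subsection{The Ornstein--Uhlenbeck semigroup}
We refer to \cite{BGL} for background. The semigroup
\[
P_t\varphi(x)=\int\varphi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,y\big)\,d\gamma_n(y)
\]
contracts every $L^p(\gamma_n)$. It multiplies Hermite polynomials of degree $k$ by $e^{-kt}$, and $\partial_iP_t=e^{-t}P_t\partial_i$. Integration by parts in $y$, followed by the Bessel and H\"older inequalities respectively, gives
\begin{align}
|\nabla^kP_t\varphi|^2&\leq k!\,t^{-k}P_t(\varphi^2),\label{eq.grad2}\\
|\nabla P_t\varphi|^p&\leq\tfrac p{p-1}\,t^{-p/2}P_t(|\varphi|^p)\qquad(1<p\leq2).\label{eq.gradp}
\end{align}
For bounded Lipschitz $\varphi$ we have the inequalities of Ledoux and Pisier (see \cite{Led}):
\begin{equation}\label{eq.L1}
\|\varphi-P_t\varphi\|_1\leq2\sqrt t\int|\nabla\varphi|\,d\gamma_n,\qquad
\Big\|\varphi-\int\varphi\,d\gamma_n\Big\|_1\leq2\int|\nabla\varphi|\,d\gamma_n .
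\end{equation}
For a bounded probability density $F$, put $\Ent(F)=\int F\log F\,d\gamma_n$. De Bruijn's identity and the entropy inequality state that, for $\tau_0>0$ and Borel sets $E$,
\begin{align}
\Ent(P_{\tau_0}F)&=\int_{\tau_0}^\infty\!\!\int\frac{|\nabla P_\tau F|^2}{P_\tau F}\,d\gamma_n\,d\tau,\label{eq.bruijn}\\
\Ent(F)&\geq\Big(\int_EF\,d\gamma_n\Big)\log\frac1{\gamma_n(E)}-\log2.\label{eq.ent}
\end{align}
Finally, let $\mu\leq Z^{-1}\gamma_n$ be a probability measure with barycenter $w$, and let $|\xi|=1$. Jensen's inequality applied to $e^{\langle w,x\rangle}$ and $e^{\langle\xi,x\rangle^2/4}$ gives
\begin{equation}\label{eq.level1}
|w|^2\leq2\log(1/Z),\qquad\int\langle\xi,x\rangle^2d\mu\leq4\log(e/Z).
\end{equation}

\subsection{Removing the low degrees}

\begin{lem}\label{lem.low}
Let $d\ge1$ and let $f:\R^n\to[-1,1]$ be smooth. There is a smooth $f_0:\R^n\to[-1,1]$, orthogonal to the polynomials of degree less than $d$, such that $\|f_0\|_2^2\geq c_dW_d(f)$ and $I_T(f_0)\leq I_T(f)$ for every tuple $T$. Moreover,
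\begin{equation}\label{eq.down}
\|\partial_Tf_0\|_1\leq2\sum_{j=1}^n\|\partial_j\partial_Tf_0\|_1\qquad(T\in[n]^m,\ 0\leq m<d).
\end{equation}
\end{lem}

\begin{proof}
Take
\[
f_0=\prod_{m=0}^{d-1}\frac{\mathrm{Id}-e^mP_1}{1+e^m}\,f .
\]
No factor increases the supremum norm or any influence. The product vanishes in degrees less than $d$, and its eigenvalues in the other degrees are bounded below in terms of $d$. For $m<d$ the function $\partial_Tf_0$ is centered, so \eqref{eq.L1} gives \eqref{eq.down}.
\end{proof}

\subsection{Heat flow in a set of coordinates}
For $a\subset[n]$, let $y_a$ be obtained from $y$ by setting the coordinates outside $a$ to zero, and put
\[
Q^a_t\varphi(x)=\int\varphi(x+\sqrt t\,y_a)\,d\gamma_n(y).
\]
These operators fix the \emph{multiaffine} functions, that is, the functions affine in each variable. The next lemma is a stable version of this fact. What matters is that the cost in the exponent is $|a|t^2$ and not $|a|t$.

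\begin{lem}\label{lem.heat}
Let $\varphi$ be smooth, with $\sum_j(\partial_j^2\varphi)^2\leq\beta\leq1$ pointwise. If $0<\theta\leq1/2$ and $0<t\leq\theta/2$, then
\[
\|\varphi-Q_t^a\varphi\|_2^2\leq|a|t^2\,e^{|a|t^2/\theta}\,\|\beta\|_1^{1-\theta}.
\]
\end{lem}

\begin{proof}
We have $Q^a_t\varphi-\varphi=\frac12\int_0^tQ^a_u(\sum_{j\in a}\partial_j^2\varphi)\,du$. By the Cauchy--Schwarz inequality,
\[
\|\varphi-Q^a_t\varphi\|_2^2\leq|a|t\int_0^t\!\!\int Q^a_u\beta\,d\gamma_n\,du .
\]
Let $\rho_u$ be the density of $N(0,1+u)$ with respect to $\gamma_1$, and let $q=1/\theta$. For $u\le t$,
\[
\int\rho_u^q\,d\gamma_1=(1+u)^{-(q-1)/2}\big(1-(q-1)u\big)^{-1/2}\leq e^{q^2u^2}.
\]
Here we used $\log(1+u)\geq u-u^2/2$, and $-\log(1-s)\leq s+s^2$ for $0\leq s\leq1/2$. Since $\beta\le1$, H\"older's inequality gives
\[
\int Q_u^a\beta\,d\gamma_n=\int\beta(x)\prod_{j\in a}\rho_u(x_j)\,d\gamma_n(x)\leq e^{|a|u^2/\theta}\|\beta\|_1^{1-\theta}.\qedhere
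\]
\end{proof}

\section{Proof of the lower bounds}\label{sec.lower}

We work with measures proportional to $|h|^r\gamma_n$, where $h$ will be a derivative of $f$. As in the semigroup proof of the logarithmic Sobolev inequality \cite{BGL}, the entropy of such a measure is an integral of squared barycenters of localized measures. A related use of restrictions on the cube appears in \cite{KKKMS}. The new step is to show that, when $h$ is almost multiaffine, only the small coordinates of these barycenters matter.

\subsection{Barycenters}
In this subsection the constants are absolute.

\begin{lem}\label{lem.line}
Let $H:\R\to[-1,1]$ be measurable, $0<t\leq1$ and $\varphi(y)=\int H(y+\sqrt t\,u)\,d\gamma_1(u)$. For $m\geq1$,
\[
\int_{\{|\varphi|\geq e^{-2m}\}}e^{|y|\sqrt{tm}}\,d\gamma_1(y)\leq e^{C_0m}\int\varphi^2\,d\gamma_1 .
\]
\end{lem}

\begin{proof}
The function $\varphi$ extends to an entire function with $|\varphi(\zeta)|\leq e^{(\operatorname{Im}\zeta)^2/2t}$. On $\R$ it satisfies $|\varphi'|\leq t^{-1/2}$. Put $\rho=\sqrt{tm}$ and fix $y\geq0$ with $|\varphi(y)|\geq e^{-2m}$. Let $\sigma\le1$ be the maximum of $|\varphi|$ on $J=[y-2\rho,y-\rho]$.

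Consider the disc of center $y$ and radius $3\rho$, slit along $J$. The harmonic measure $\omega>0$ of the slit, seen from $y$, is an absolute constant by scaling. On this disc $|\varphi|\leq e^{9m/2}$. Subharmonicity of $\log|\varphi|$ (the two-constants theorem) gives
\[
e^{-2m}\leq|\varphi(y)|\le\sigma^\omega e^{9m/2},
\]
so $\sigma\geq e^{-Cm}$. By the bound on $\varphi'$, we have $|\varphi|\geq\sigma/2$ on a subinterval of $J$ of length $\sigma\sqrt t/2$. Thus the average of $\varphi^2$ over $J$ is at least $\sigma^3/(8\sqrt m)\geq e^{-Cm}$.

For $u\in[\rho,2\rho]$ we have $e^{-(y-u)^2/2}\geq e^{y\rho-2m}e^{-y^2/2}$. Therefore
\[
e^{y\rho}e^{-y^2/2}\leq\frac{e^{Cm}}\rho\int_\rho^{2\rho}\varphi(y-u)^2e^{-(y-u)^2/2}\,du .
\]
Integrate over all such $y$, and argue symmetrically for $y<0$.
\end{proof}

Fix $r\in[1,2]$. To a continuous $h:\R^n\to[-1,1]$, not identically zero, we attach
\begin{equation}\label{eq.attach}
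Z=\int|h|^rd\gamma_n,\qquad\mu=\frac{|h|^r}Z\gamma_n,\qquad w=\int x\,d\mu,\qquad D=\int\log\frac e{|h|}\,d\mu\ \geq1 .
\end{equation}

\begin{lem}\label{lem.bary}
Let $a\subset[n]$, $0<t\leq1$ and $s\geq1$. If $\|h-Q_t^ah\|_2^2\leq e^{-2s}Z$, then
\[
\sum_{j\in a}w_j^2\leq CD\Big(\frac1t+\frac{\log(e/Z)}s\Big).
\]
\end{lem}

\begin{proof}
Let $\xi$ be a unit vector supported on $a$ and put $y=\langle\xi,x\rangle$. It suffices to bound $\int|y|\,d\mu$. Set $\tilde h=Q^a_th$ and $G=\{|h-\tilde h|\leq|h|/2\}$. Since $\|h\|_2^2\leq Z$, we have $\|\tilde h\|_2^2\leq4Z$.

On $G^c\cap\{|h|>e^{-s}\}$ we have $|h|^r\leq4e^s(h-\tilde h)^2$. Also $\mu(|h|\leq e^{-s})\leq D/s$. Hence $\mu(G^c)\leq 4e^{-s}+D/s\le5D/s$, and \eqref{eq.level1} gives
\[
\Big(\int_{G^c}|y|\,d\mu\Big)^2\leq\frac{20D\log(e/Z)}s .
\]

For an integer $m\geq1$, let $G_m=G\cap\{e^{-m}<|h|\leq e^{1-m}\}$. On this set $|\tilde h|\geq e^{-2m}$ and $m\leq\log(e/|h|)$. The restriction of $\tilde h$ to any line parallel to $\xi$ has the form required in Lemma \ref{lem.line}. Integrating that lemma over these lines yields
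\[
\int_{G_m}e^{|y|\sqrt{tm}}\,d\mu\leq Z^{-1}e^{C_0m}\|\tilde h\|_2^2\leq4e^{C_0m}.
\]
Apply the inequality $u\leq e^{u\sqrt m}$ to $u=\sqrt t\,|y|-(C_0+1)\sqrt m$. This gives
\[
\sqrt t\int_{G_m}|y|\,d\mu\leq(C_0+1)\sqrt m\,\mu(G_m)+4e^{-m}.
\]
Summing over $m$ and using Jensen's inequality, we get $\int_G|y|\,d\mu\leq C\sqrt{D/t}$.
\end{proof}

\subsection{An inequality for functions of small mass}
Given a large parameter $L$, we write
\[
\ell=\log L,\qquad p=1+1/\ell,\qquad\text{so that}\quad L^{p-1}=e .
\]

\begin{prop}\label{prop.key}
For $K\geq1$ there are $C_K,L_K$ such that the following holds for $L\geq L_K$ and $p\leq r\leq2$. Let $h$ be smooth, with $h^2+\sum_j(\partial_j^2h)^2\leq L^{2K}$ pointwise and $\|h\|_1\leq e^{-L/2}$. Then
\[
\|h\|_r^r\leq\frac{C_K\ell^3}{L^2}\sum_j\int|h|^{r-p}|\partial_jh|^p\,d\gamma_n+L^{-K}\|h\|_1+e^{3L/4}\sum_j\|\partial_j^2h\|_2^2 .
\]
\end{prop}

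\begin{proof}
We may assume that the left side exceeds each of the last two terms. Replace $h$ by $L^{-K}h$, use the notation \eqref{eq.attach}, and put $\beta=\sum_j(\partial_j^2h)^2$. Then $|h|\leq1$, $\beta\leq1$ and
\[
A:=\log(1/Z)\geq L/2,\qquad\|h\|_1\leq L^{2K}Z,\qquad\|\beta\|_1\leq e^{-3L/4}Z .
\]
It suffices to prove that
\[
\mathcal E:=\sum_j\int|\partial_jh/h|^p\,d\mu\geq c_KL^2/\ell^3,
\]
so we may also assume $\mathcal E\leq L^2$. By Jensen's inequality,
\begin{equation}\label{eq.depth}
D\leq1+\frac1{r-1}\log\int|h|^{1-r}d\mu=1+\frac1{r-1}\log\frac{\|h\|_1}Z\leq3K\ell^2 .
\end{equation}
Put $F=|h|^r/Z$, $\nu_\tau=(P_\tau F)\gamma_n$ and $\tau_0=L^{-5}$.

\smallskip
\noindent\emph{Step 1: the entropy at time $\tau_0$.}
We have $\int|\nabla F|\,d\gamma_n\leq2\mathcal E^{1/p}\leq2L^2$. By \eqref{eq.L1}, $\|F-P_{\tau_0}F\|_1\leq4L^{-1/2}$. The set $E=\{|h|\geq e^{-L/100}\}$ satisfies $\mu(E^c)\leq100D/L$, so $\nu_{\tau_0}(E)\geq1/2$ for large $L$. On the other hand $\gamma_n(E)\leq Ze^{L/50}\leq e^{-24A/25}$. Thus \eqref{eq.ent} gives
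\begin{equation}\label{eq.entlow}
\Ent(P_{\tau_0}F)\geq A/3 .
\end{equation}

\noindent\emph{Step 2: localization.}
For $\tau>0$ and $z\in\R^n$, let
\[
h_{\tau,z}(y)=h\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,y\big).
\]
Denote by $Z_\tau(z)$, $w_\tau(z)$, $D_\tau(z)$ the quantities \eqref{eq.attach} for this function. Then $Z_\tau=ZP_\tau F$ and $\int D_\tau\,d\nu_\tau=D$. Integration by parts gives
\[
w_\tau=\sqrt{1-e^{-2\tau}}\ \frac{P_\tau(\nabla F)}{P_\tau F}.
\]
Consequently, by \eqref{eq.bruijn} and by Jensen's inequality,
\begin{align}
\Ent(P_{\tau_0}F)&=\int_{\tau_0}^\infty\Big(\int|w_\tau|^2d\nu_\tau\Big)\frac{d\tau}{e^{2\tau}-1},\label{eq.entw}\\
\int\sum_j|w_{\tau,j}|^p\,d\nu_\tau&\leq4\sqrt{1-e^{-2\tau}}\ \mathcal E.\label{eq.wp}
\end{align}

Fix $\tau$. Call $z$ \emph{good} if $Z_\tau(z)\geq Z^2$ and $P_\tau\beta(z)\leq e^{-L/2}Z_\tau(z)$, and \emph{bad} otherwise. Then
\[
\nu_\tau(\text{bad})\leq Z+e^{L/2}\|\beta\|_1/Z\leq2e^{-L/4}.
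\]
By \eqref{eq.level1}, $|w_\tau|^2\leq2A+2\log_+(1/P_\tau F)$. Also $\int\log_+^2(1/P_\tau F)\,d\nu_\tau\leq1$, because $u\log^2u\le1$ on $(0,1]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.bad}
\int_{\text{bad}}|w_\tau|^2d\nu_\tau\leq CAe^{-L/8}.
\end{equation}

\noindent\emph{Step 3: the large coordinates of $w_\tau$.}
Let $B\geq1$ be a constant depending on $K$, to be chosen, and set
\[
\theta=\frac L{20A}\leq\frac1{10},\qquad t=\frac{B\ell^3}A,\qquad\kappa=\frac{30B\ell^3}L .
\]
For large $L$ we have $t\leq\theta/2$. Let $z$ be good and let $a=\{j:|w_{\tau,j}(z)|>\kappa\}$. By \eqref{eq.level1}, $|a|\leq4A/\kappa^2$, and hence $|a|t^2/\theta\leq L/10$. Moreover $Z_\tau(z)^{-\theta}\leq e^{2A\theta}=e^{L/10}$. Lemma \ref{lem.heat} now gives
\[
\|h_{\tau,z}-Q^a_th_{\tau,z}\|_2^2\leq Le^{L/10}\big(e^{-L/2}Z_\tau(z)\big)^{1-\theta}\leq Le^{-L/4}Z_\tau(z)\leq e^{-L/5}Z_\tau(z).
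\]
So Lemma \ref{lem.bary} applies with $s=L/10$. As $10(1+2A)/L\leq1/t$ for large $L$, it yields $\sum_{j\in a}w_{\tau,j}(z)^2\leq CD_\tau(z)/t$. At every good point, therefore,
\[
|w_\tau|^2\leq\frac{CD_\tau}t+\kappa^{2-p}\sum_j|w_{\tau,j}|^p .
\]

\noindent\emph{Step 4: conclusion.}
Note that
\[
\int_{\tau_0}^\infty\frac{d\tau}{e^{2\tau}-1}\leq3\ell,\qquad\int_0^\infty\frac{\sqrt{1-e^{-2\tau}}}{e^{2\tau}-1}\,d\tau=1 .
\]
Combining Step 3 with \eqref{eq.depth}--\eqref{eq.bad}, we obtain
\[
\frac A3\leq\frac{CK}BA+C\ell e^{-L/8}A+4\kappa^{2-p}\mathcal E
\]
with an absolute constant $C$. Choose $B$, and then $L_K$, so that the first two terms add up to at most $A/6$. Since $\kappa\geq1/L$, we have $\kappa^{2-p}\leq e\kappa$. Thus $\mathcal E\geq A/(24e\kappa)\geq c_KL^2/\ell^3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.free}}
In the rest of this section, constants and the exponents written $O(1)$ may depend on $d$. Define $L$ by $\delta=e^{-2L}$; it is large when $\delta_d$ is small. Put $W=W_d(f)$ and $\Lambda=\sum_{T\in[n]^d}I_T(f)$. We may assume that $W>0$ and $\Lambda\leq WL^{2d}$. The function $f_0$ of Lemma \ref{lem.low} then satisfies
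\begin{equation}\label{eq.apriori}
\sum_{T\in[n]^m}I_T(f_0)\leq2^dWL^{2d}\qquad(1\leq m\leq d).
\end{equation}

\noindent\emph{Smoothing.}
Let $t_0=L^{-5d}$, $u_0=P_{t_0}f_0$, and $u=P_su_0$ with $s\geq t_0$. By \eqref{eq.grad2}, both $|\nabla^ku_0|$ and $|\nabla^ku|$ are at most $L^{O(1)}$ for $k\leq d+2$. Let $1\leq m\leq d$. Applying \eqref{eq.grad2} to derivatives of $u_0$, we find
\[
\|\partial_Tu\|_1^2\leq\|\partial_Tu\|_2^2\leq L^{O(1)}\|\partial_{i_1}u_0\|_2^2\leq L^{O(1)}\delta
\]
for $T=(i_1,\dots,i_m)$, and
\[
\sum_{T\in[n]^m}\sum_j\|\partial_j^2\partial_Tu\|_2^2\leq L^{O(1)}\sum_j\|\partial_j^2u_0\|_2^2\leq L^{O(1)}\delta W .
\]
So Proposition \ref{prop.key} applies to each $h=\partial_Tu$, with $K$ large in terms of $d$. Summing over $T$ and using \eqref{eq.apriori} gives, for $p\leq r\leq2$,
\begin{equation}\label{eq.step}
\sum_{T\in[n]^m}\|\partial_Tu\|_r^r\leq\frac{C\ell^3}{L^2}\sum_{T\in[n]^m}\sum_j\int|\partial_Tu|^{r-p}|\partial_j\partial_Tu|^p\,d\gamma_n+\frac WL .
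\end{equation}
Set $f_1=P_{2t_0}f_0$ and $N_m=\sum_{T\in[n]^m}\|\partial_Tf_1\|_p^p$.

\smallskip
\noindent\emph{First order.}
By \eqref{eq.L1} and \eqref{eq.apriori}, $\|f_0-P_{3t_0}f_0\|_1\leq CWL^{-d/2}$. Since $f_0$ is centered and $|f_0|\le1$,
\begin{align*}
2\int_{t_0}^1\!\!\int|\nabla P_tf_1|^2d\gamma_n\,dt&=\|P_{3t_0}f_0\|_2^2-\|P_1f_1\|_2^2\\
&\geq(1-e^{-2})\|f_0\|_2^2-2\|f_0-P_{3t_0}f_0\|_1\geq cW .
\end{align*}
As $\int_{t_0}^1dt/t=5d\ell$, there is $t\in[t_0,1]$ for which $g=P_tf_1$ satisfies $t\int|\nabla g|^2d\gamma_n\geq cW/\ell$. By H\"older's inequality, \eqref{eq.grad2} and \eqref{eq.gradp},
\[
\sum_i|\partial_ig|^{2-p}|\partial_j\partial_ig|^p\leq|\nabla g|^{2-p}|\nabla\partial_jg|^p\leq\frac{\ell+1}t\,P_t(|\partial_jf_1|^p).
\]
Apply \eqref{eq.step} with $u=g$, $m=1$, $r=2$, and multiply by $t$. We get $cW/\ell\leq C\ell^4L^{-2}N_1+W/L$, so
\[
N_1\geq cWL^2/\ell^5 .
\]

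\noindent\emph{Higher orders.}
With $u=f_1$ and $r=p$, inequality \eqref{eq.step} reads
\[
N_m\leq C\ell^3L^{-2}N_{m+1}+W/L .
\]
By induction, $N_m\geq cWL^{2m}/\ell^{3m+2}$ for $m\leq d$. Finally $|\nabla^df_1|\leq L^{O(1)}$ and $L^{p-1}=e$, so $N_d\leq C\Lambda$. This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm.main}(i)}
Let $W=W_d(f)\le1$ and $M=\max_{T\in[n]^d}I_T(f)$, and take $f_0$ from Lemma \ref{lem.low}. By \eqref{eq.down},
\[
\|\partial_Tf_0\|_1\leq(2n)^{d-m}M\qquad(T\in[n]^m,\ 0\leq m\leq d).
\]
The case $m=0$ gives $cW\leq\|f_0\|_2^2\leq\|f_0\|_1\leq(2n)^dM$, which settles any bounded range of $n$.

For large $n$ we may assume $M\leq W(\log^2n/n)^d$. The cases $m=1$ and $m=2$ show that both $\max_iI_i(f_0)$ and $\sum_iI_{(i,i)}(f_0)$ are at most $2^dW(\log n)^{2d}/n$. This is where $d\geq2$ is used. Since $W_d(f_0)\geq cW$, Theorem \ref{thm.free} applies to $f_0$ with $\delta=n^{-1/2}$. It gives
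\[
n^dM\geq cW\frac{(\log n)^{2d}}{(\log\log n)^{3d+2}},
\]
and $3d+2\leq4d$.\qed

\subsection{Proof of Corollary \ref{cor.alt}}
Let $W=W_2(f)$ and $M=\max_{i\neq j}I_{(i,j)}(f)$. Suppose that the first option fails. We may assume $M\leq W\log^4n/n^2$. With $f_0$ given by Lemma \ref{lem.low} for $d=2$, we have
\[
I_i(f_0)\leq2n^{-1-\varepsilon}+\frac{2\log^4n}n,\qquad\sum_iI_{(i,i)}(f_0)\leq Wn^{-\varepsilon}.
\]
Theorem \ref{thm.free} with $\delta=n^{-\varepsilon/2}$ yields $Wn^{-\varepsilon}+n^2M\geq c_\varepsilon W\log^4n/(\log\log n)^8$. The claim follows for large $n$.\qed

\section{Gaussian tribes: proof of Theorem \ref{thm.main}(ii)}\label{sec.example}

As in the hypertribes of \cite{Prz}, credited there to Keevash, we use many tribes with small pairwise intersections. The additional difficulty in Gauss space is that a derivative with a repeated index must be as small as any other. Each tribe will therefore vote through a function with values in $[0,1]$ that is multiaffine outside a very small set.

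Fix $d$ and $v$. With $\varepsilon=\varepsilon(d,v)>0$ small, set
\[
L=\log n,\qquad\theta=\frac{1-v}{100},\qquad\lambda=\frac\varepsilon L,\qquad k=\Big\lceil\frac{2dL}{\theta^2\lambda^2}\Big\rceil,\qquad V=k\lambda^2 .
\]
Thus $k$ is of order $L^3$ and $V\sim2dL/\theta^2$. Throughout, $n$ is large. Constants may depend on $d$ and $v$ unless they are called absolute.

\subsection{The vote of one tribe}

\begin{lem}\label{lem.vote}
Let $\varepsilon$ be small enough, $b\in\R$ and $S(x)=\lambda\sum_{j\le k}x_j-b$. There are a closed set $\mathcal B\subset\R^k$ with $\gamma_k(\mathcal B)\leq n^{-d^2-d}$ and a smooth $g:\R^k\to[0,1]$ with the following properties, where $C$ does not depend on $b$. All partial derivatives of $g$ of order at most $d$ are bounded by $C$. Outside $\mathcal B$, the function $g$ agrees with a multiaffine polynomial and satisfies
\[
|g-1_{\{S>0\}}|\leq2e^{-|S|/2},\qquad|\partial_Tg|\leq C\lambda^me^{-|S|/2}\quad(T\in[k]^m,\ 1\leq m\leq d).
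\]
\end{lem}

\begin{proof}
Let $\eta\leq1/8$ be a small absolute constant, and let
\[
\Omega=\Big\{x\in\R^k:\ \Big|\lambda^2\sum_jx_j^2-V\Big|<\eta,\quad\sum_jx_j^4<8k\Big\}.
\]
On $\Omega$, H\"older's inequality gives $\sum_j|\lambda x_j|^3\leq8\lambda V\leq\eta$ when $\varepsilon$ is small. In particular $|\lambda x_j|\leq1/2$. For complex $z$ put
\[
E(z,x)=\prod_{j=1}^k(1+z\lambda x_j)\,e^{-z\lambda x_j+z^2\lambda^2/2}.
\]
We claim that for $x\in\Omega$ and $\operatorname{Re}z=\pm1$, with an absolute constant $C_1$,
\begin{equation}\label{eq.E}
|E|\leq e^{C_1\eta|z|^2},\qquad|E-1|\leq C_1\eta|z|^3e^{C_1\eta|z|^2}.
\end{equation}
Indeed, for $z=\pm1+i\xi$ and real $|y|\leq1/2$,
\[
\log|1+zy|\leq\log(1\pm y)+\frac{\xi^2y^2}{2(1\pm y)^2}\leq\pm y+\frac{\xi^2-1}2y^2+O(|z|^2|y|^3).
\]
Summing over $y=\lambda x_j$ gives
\[
\log|E|\leq\frac{\xi^2-1}2\Big(\lambda^2\sum_jx_j^2-V\Big)+O(\eta|z|^2),
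\]
which is the first bound. The second follows from the first if $\eta|z|^3>1/8$. Otherwise $|z\lambda x_j|\leq1/2$ for all $j$, and Taylor's formula gives $\log E=O(\eta|z|^3)$. This proves \eqref{eq.E}.

For $y\in\R$ define the real-valued function
\[
g_y(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{z(S(x)-y)+z^2/2}E(z,x)\,\frac{dz}z .
\]
Since $e^{zS}E=e^{-zb+z^2V/2}\prod_j(1+z\lambda x_j)$, the integrand decays rapidly in vertical strips and $g_y$ is a multiaffine polynomial. If $E$ is replaced by $1$, Laplace inversion shows that the integral becomes $\Phi(S-y)$, where $\Phi$ is the Gaussian distribution function.

The function $(E-1)/z$ is entire. In the integral for $g_y-\Phi(S-y)$ we may therefore use either of the lines $\operatorname{Re}z=\pm1$. Taking $C_1\eta\leq1/4$, we get from \eqref{eq.E}
\begin{equation}\label{eq.gy}
|g_y-\Phi(S-y)|\leq C_2\eta\,e^{-|S-y|}\qquad\text{on }\Omega,
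\end{equation}
with $C_2$ absolute. Next, differentiate $g_y$ in $m\geq1$ distinct variables. This replaces $m$ of the factors $1+z\lambda x_j$, each of modulus at least $1/2$ on the two lines, by $z\lambda$. The pole at $0$ disappears, and the same argument gives
\begin{equation}\label{eq.dgy}
|\partial_Tg_y|\leq C\lambda^me^{-|S-y|}\qquad\text{on }\Omega\quad(T\in[k]^m,\ 1\le m\le d).
\end{equation}
For tuples with a repeated index the left side is zero.

To obtain values in $[0,1]$ we average over $y$. Put
\[
\bar g=\frac14\int g_y\,e^{-|y|/2}dy,\qquad\phi(u)=\frac14\int\Phi(u-y)\,e^{-|y|/2}dy .
\]
On $\Omega$ the function $\bar g$ is a multiaffine polynomial. Since $\int e^{-|S-y|-|y|/2}dy\leq4e^{-|S|/2}$, the bounds \eqref{eq.gy} and \eqref{eq.dgy} give
\[
|\bar g-\phi(S)|\leq C_2\eta\,e^{-|S|/2},\qquad|\partial_T\bar g|\leq C\lambda^me^{-|S|/2}\qquad\text{on }\Omega.
\]
Now $\phi$ is the distribution function of the sum of a standard Gaussian variable and an independent variable with density $\frac14e^{-|y|/2}$. Hence
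\[
\tfrac14e^{-|u|/2}\leq\min\big(\phi(u),1-\phi(u)\big)=|\phi(u)-1_{\{u>0\}}|\leq e^{-|u|/2}.
\]
If $C_2\eta\leq1/4$, it follows that $0\leq\bar g\leq1$ and $|\bar g-1_{\{S>0\}}|\leq2e^{-|S|/2}$ on $\Omega$.

Fix a smooth $\chi:\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Set $g=0$ outside $\Omega$, and on $\Omega$ let
\[
g(x)=\chi\Big(\frac{\lambda^2\sum_jx_j^2-V}\eta\Big)\,\chi\Big(\frac{\sum_jx_j^4}{8k}\Big)\,\bar g(x).
\]
The two arguments of $\chi$ have partial derivatives bounded by a constant on $\Omega$. So the partial derivatives of $g$ up to order $d$ are bounded by $C$. We have $g=\bar g$ outside
\[
\mathcal B=\Big\{\Big|\lambda^2\sum_jx_j^2-V\Big|\geq\frac\eta2\Big\}\cup\Big\{\sum_jx_j^4\geq4k\Big\}.
\]
For the first event we use the chi-square bound $\gamma_k(|\sum_jx_j^2-k|\geq u)\leq2e^{-u^2/8k}$, valid for $0\le u\leq k$. For the second we use Gaussian concentration for the $\ell_4$ norm, which is $1$-Lipschitz and has mean at most $(3k)^{1/4}$. Together they give
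\[
\gamma_k(\mathcal B)\leq2\exp\Big(-\frac{\eta^2}{32\lambda^2V}\Big)+e^{-c\sqrt k}.
\]
Since $\lambda^2V\leq3d\varepsilon^2/(\theta^2L)$ and $k\geq L^3$, this is at most $n^{-d^2-d}$ for small $\varepsilon$.
\end{proof}

\subsection{Assembling the tribes}
We use the polynomial designs of Nisan and Wigderson \cite{NW}. Choose a prime $q$ with $n/(2k)\leq q\leq n/k$, and note that $k\leq q$. Identify $[k]\times\mathbb F_q$ with a subset of $[n]$. The tribes are the graphs over $[k]$ of the $N=q^d$ polynomials of degree less than $d$ over $\mathbb F_q$. Two tribes share fewer than $d$ points. Any $m\leq d$ distinct points lie in at most $q^{d-m}$ common tribes.

For a tribe $a$, let $S_a=\lambda\sum_{j\in a}x_j-b$. Choose $b$ so that $\p(S_a>0)=(\log2)/N$ under $\gamma_n$. Let $g_a$ and $\mathcal B_a$ be the function and the event of Lemma \ref{lem.vote} in the coordinates of $a$. Our example is the smooth function
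\[
f=2\prod_a(1-g_a)-1,
\]
which takes its values in $[-1,1]$.

\smallskip
\noindent\emph{The tribes are almost independent.}
We have $b^2/(2V)\sim\log N\sim dL$, so $b/V\to\theta$. The Gaussian tail asymptotics give
\[
(2\pi V)^{-1/2}e^{-b^2/2V}\sim\frac{\theta\log2}N .
\]
Fix $s\geq1$ and distinct tribes $a_1,\dots,a_s$. The following estimates are uniform in the choice of these tribes. The vector $(S_{a_1},\dots,S_{a_s})$ has covariance $\Sigma=V\,\mathrm{Id}+O(\lambda^2)$, so $\Sigma^{-1}=V^{-1}\mathrm{Id}+O(\lambda^2/V^2)$. Since $b^2\lambda^2/V^2\to0$, its Lebesgue density $\rho$ satisfies
\[
N^s\rho(0)\to(\theta\log2)^s,\qquad
\frac{\rho(u)}{\rho(0)}=\exp\Big(-b\langle\Sigma^{-1}\mathbf 1,u\rangle-\frac12\langle\Sigma^{-1}u,u\rangle\Big),
\]
where $\mathbf 1=(1,\dots,1)$. Each coordinate of $b\Sigma^{-1}\mathbf 1$ tends to $\theta$, and so eventually lies in $[\theta/2,1/4]$. Dominated convergence and the bound $\rho(u)\leq\rho(0)e^{\sum|u_j|/4}$ give, respectively,
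\begin{align}
N^s\,\p(S_{a_1}>0,\dots,S_{a_s}>0)&\to(\log2)^s,\label{eq.poisson}\\
\E\prod_{j=1}^se^{-|S_{a_j}|/2}&\leq\Big(\frac{8\theta}N\Big)^s\quad\text{for large }n.\label{eq.joint}
\end{align}

\noindent\emph{The influences.}
Let $T\in[n]^m$ with $1\leq m\leq d$. Leibniz's rule writes $\partial_Tf$ as a sum of $N^m\leq n^{d^2}$ terms. Each term is given by a partition of the $m$ differentiations into blocks, of sizes $m_1,\dots,m_s$, and by distinct tribes $a_1,\dots,a_s$ on which the blocks act.

Every term is bounded by $C$. So the events $\mathcal B_{a_1}\cup\dots\cup\mathcal B_{a_s}$ contribute at most $Cn^{-d}$ in total to $\|\partial_Tf\|_1$. Outside its event, a term is bounded by $C\lambda^m\prod_je^{-|S_{a_j}|/2}$. It vanishes there unless, in each block, the indices are distinct and belong to the corresponding tribe. For a given partition this leaves at most $\prod_jq^{d-m_j}=N^sq^{-m}$ choices of tribes. By \eqref{eq.joint},
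\begin{equation}\label{eq.infl}
I_T(f)\leq C\Big(\frac\lambda q\Big)^m+Cn^{-d}\leq C\Big(\frac{L^2}n\Big)^m,
\end{equation}
because $\lambda/q\leq2k\lambda/n\leq CL^2/n$.

\smallskip
\noindent\emph{The variance.}
Let $f_*=1$ if $S_a\leq0$ for every tribe, and $f_*=-1$ otherwise. By \eqref{eq.poisson} and the method of factorial moments, the number of tribes with $S_a>0$ converges in law to a Poisson variable of mean $\log2$. Hence $\E f_*\to0$. By Lemma \ref{lem.vote} and \eqref{eq.joint},
\[
\|f-f_*\|_1\leq2\sum_a\|g_a-1_{\{S_a>0\}}\|_1\leq32\theta+o(1).
\]
Since $f^2\geq1-2|f-f_*|$ and $(\E f)^2\leq\|f-f_*\|_1+o(1)$, we get
\[
\Var_{\gamma_n}(f)\geq1-96\theta-o(1)=v+4\theta-o(1).
\]
Finally, \eqref{eq.infl} gives $|\int\nabla^mf\,d\gamma_n|^2\leq C(L^4/n)^m\to0$ for $1\leq m<d$. Therefore $W_d(f)\geq v$ for large $n$.\qed

\section{Further comments and questions}\label{sec.comments}

\subsection{The iterated logarithm}
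The two parts of Theorem \ref{thm.main} differ by a power of $\log\log n$, and we have not closed this gap. The losses come from \eqref{eq.depth}, from \eqref{eq.gradp} with $p$ close to $1$, and from the integrations over time scales. We expect the example to give the true order.

\subsection{The other parameters}
We have not optimized the dependence on $d$ or on $W_d(f)$. The inequality \cite[(17)]{HL} contains $\log(n^d/W_d(f))$ in place of $\log n$, so it remains stronger than Theorem \ref{thm.main}(i) when $W_d(f)$ is extremely small, say below $\exp(-\log^4n)$. It would be interesting to have a bound that is sharp in $n$ and $W_d(f)$ together.

\subsection{The transition on the diagonal}
Consider functions with $|f|\le1$ and $W_2(f)$ bounded below by a small constant. If the diagonal influences may be as large as $C\log n/n$, all the other second-order influences can be $O(\log n/n^2)$. If the diagonal influences are at most $n^{-1-\varepsilon}$, one of the others must reach $(\log n)^{4-o(1)}/n^2$. What is the optimal trade-off between these two regimes?

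\end{document}
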